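\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Agg}{Agg}

\title{\bf Minimax Transfer Learning for Mixed Membership Networks with Network-Specific Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Qin and Tang (2026) studied how source networks improve the estimation of a target eigenspace under the Degree-Corrected Mixed-Membership (DCMM) model. We sharpen their main theorem and extend it to sources that share some communities with the target but have their own degree parameters. For a bounded number of communities and under regularity conditions, we show that the minimax rate for each target degree vector $\theta$ is
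\[
\min\Big\{\frac{\|\theta\|_2}{\Delta},\ \frac{\|\theta\|_2}{d_p}+\frac{\eps}{\sqrt{|\cI|}}+h\Big\}.
\]
Here $\Delta$ and $d_p$ are the full and private eigenvalue gaps of the target, $\cI$ is the set of informative sources, $\eps$ is their noise-to-signal ratio, and $h$ is the discrepancy that remains after the degrees are matched. The earlier bound has $(\theta_{\max}\|\theta\|_1)^{1/2}$ in place of $\|\theta\|_2$, which can be larger by a power of the network size. Our estimator runs in polynomial time and is not given $\cI$, $h$, $d_p$ or the shared dimension. It tolerates any fixed fraction, less than one, of arbitrary sources, and it needs no condition that makes the shared subspace identifiable.
\end{abstract}

\section{Introduction}

Many data sets consist of several networks on one set of nodes, such as trade between countries in different years, or contacts between users on different platforms. When one of the networks is of primary interest, the others may help to estimate it. Typically some communities persist across the networks, while others occur in only one.

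Node activity complicates this task in two ways. Within a network, degrees can range over several orders of magnitude, so the entries of the adjacency matrix have very different variances. Across networks, a node can keep its communities and change its activity. A user may, for example, be twice as active on one platform as on another. The eigenvectors of a DCMM network carry its degree parameters, so two networks with the same communities can have eigenspaces that are far apart. In this paper we determine the optimal rate of transfer when both effects are present.

\subsection{Closely Related Works}

Our starting point is the TDCMM method of He, Qin and Tang \cite{HQT}. It estimates a shared subspace by averaging projection matrices, as in distributed PCA \cite{FWWZ}, and then estimates a private subspace from the target. The observation that transfer enlarges the relevant eigenvalue gap goes back to Li et al.\ \cite{Li}, who studied PCA. Zheng and Tang \cite{ZT} analyzed common and individual subspaces of networks. Yang and Ma \cite{YM} exhibited a second-order error of projection averaging, and Song, Yang and Ma \cite{SYM} proposed a bias correction. Agterberg \cite{Ag} studied optimal estimation of a fully common subspace under homoscedastic noise.

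Minimax results for subspace transfer have appeared recently. Ma, Gao, Ma and Duan \cite{MGMD} treat matrices with i.i.d.\ noise and singular values of comparable size. Liu and Weng \cite{LW} treat multi-task PCA, adapt to the level of similarity, and allow a minority of outlying tasks. Both measure similarity by the angles between entire eigenspaces. They do not cover a private gap, heterogeneous degrees, or a rescaling of the nodes between data sets.

For a single DCMM network \cite{JKL}, Ke and Wang \cite{KW} showed that Laplacian normalization yields optimal membership estimates under severe degree heterogeneity. We borrow this normalization, and the use of degree-dependent perturbations in the lower bound. Agterberg, Lubberts and Arroyo \cite{ALA} and Park and Arroyo \cite{PA} allow layer-specific degrees when all memberships are common to all layers. In the model of \cite{PA} the information may lie in a single layer, and their lower bound does not improve with the number of layers. Our assumptions exclude that case.

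Our aggregation step draws on robust statistics. Combining a small trusted sample with a large untrusted one is the semi-verified model of Charikar, Steinhardt and Valiant \cite{CSV}. Ky Fan norms and reductions to a subspace of bounded dimension are used for list-decodable mean estimation in \cite{CMY,DKKLT}. Here each source supplies a subspace instead of a point, and we handle this with a log-determinant criterion of the kind that defines John's ellipsoid. Removing unknown scale factors by cross-multiplication is a classical device in multi-view geometry \cite{LH}.

\subsection{Main Contributions}

First, we improve the leading term of Theorem 1 of \cite{HQT} from $(\theta_{\max}\|\theta\|_1)^{1/2}/d_p$ to $\|\theta\|_2/d_p$, and we remove its remainder terms (Theorem \ref{thm:main}). Second, this rate holds when the shared subspaces agree only after an unknown, source-specific rescaling of the nodes. In that case the bound of \cite{HQT} does not in general give consistency. Third, we prove a matching lower bound for each admissible degree vector, with no logarithmic gap (Theorem \ref{thm:lower}). Finally, the rate is attained without knowing the informative sources, without separating them from the others, and without requiring the private subspaces to be dispersed.

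Theorem \ref{thm:main} uses conditions on the degrees that \cite{HQT} does not impose. We therefore also give a version under the degree and noise conditions of that paper (Theorem \ref{thm:plain}). The number of communities is bounded throughout.

\subsection{Organization and Notations}

\textit{\textbf{Organization}}: Section \ref{sec:model} sets up the model, Section \ref{sec:alg} describes the estimator, and Section \ref{sec:theory} states the results. Section \ref{sec:end} concludes. The appendices contain the proofs.

\textit{\textbf{Notations}}: We write $\|\cdot\|$ for the Euclidean or spectral norm, $H^+$ for the pseudoinverse, and $\cP_V$ for the orthogonal projection onto $V$. The product $x\circ y$ and the quotient $x/y$ of vectors are entrywise. For node sets $N$ and $A$, the symbols $x_N$, $\Xi_N$ and $X_{NA}$ denote a subvector, a set of rows and a submatrix. A single row $\Xi_i$ is viewed as a column vector. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the constant $\kappa$ of Section \ref{sec:ass} unless stated otherwise.

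\section{Methodology}\label{sec:model}

\subsection{Review of DCMM and TDCMM}

We observe symmetric adjacency matrices $X_1,\dots,X_M$ on $d\ge3$ nodes, with $M\ge2$. The target is $X_1$, and $\cI\subseteq\{2,\dots,M\}$ indexes the informative sources. For $m\in\{1\}\cup\cI$, the entries of $X_m$ on and above the diagonal are independent Bernoulli variables, and
\[
\E X_m=H_m=\Theta^m\Pi^mP^m(\Pi^m)^\top\Theta^m .
\]
Here $\Theta^m=\diag(\theta^m)$ contains positive degree parameters, the rows $\pi_i^m$ of $\Pi^m$ are probability vectors of length $K_m$, and $P^m$ is symmetric. Let $V_m=\col(H_m)$, let $\Xi_m$ be an orthonormal eigenbasis of $V_m$, and let $\Delta_m$ be the smallest nonzero singular value of $H_m$. We call $\nu^m=\theta^m/\|\theta^m\|_1$ the degree profile, and we abbreviate $\theta=\theta^1$ and $\nu=\nu^1$. The goal is to estimate $V_1$.

Split $V_1$ orthogonally into nonzero shared and private parts, with orthonormal bases $\Xi^s$ and $\Xi^p$. Let $d_p$ be the private gap, that is, a lower bound on the singular values of $(\Xi^p)^\top H_1\Xi^p$. In \cite{HQT}, each informative $V_m$ contains a subspace within distance $h$ of $\col(\Xi^s)$, and the average of the private projection matrices tends to zero. For known $\cI$ and bounded ranks, Theorem 1 of that paper bounds the expected Frobenius error of the estimated projection by a constant times
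\begin{equation}\label{eq:old}
\frac{r(\theta)}{d_p}+\Big(1+\sqrt{\tfrac{d}{Lp}}\Big)\frac{r(\theta)}{\sqrt{|\cI|}\,\Delta_1}+\sqrt{\tfrac{d}{Lp}}\,h
+e^{-c\sqrt{p/d}/R}+\sqrt{\tfrac dp}\Big(2R\sqrt{\tfrac d{p'}}\Big)^{q}.
\end{equation}
Here $r(\theta)=(\theta_{\max}\|\theta\|_1)^{1/2}$, the integers $L,p,p',q$ are parameters of a random projection step, and $R\asymp r(\theta)/(\sqrt{|\cI|}\Delta_1)+r(\theta)^2/\Delta_1^2+h$.

\subsection{Transfer Learning with Network-Specific Degrees}

We use the similarity condition
\begin{equation}\label{eq:sim}
\|(I-\cP_{D_mV_m})\Xi^s\|_F\le h\quad\text{for some }D_m\in\{I,\ \Theta^1(\Theta^m)^{-1}\},\qquad m\in\cI .
\end{equation}
The choice of $D_m$ is unknown and may vary with $m$. The condition of \cite{HQT} implies \eqref{eq:sim} with $D_m=I$. For the second choice, $D_mV_m=\col(\Theta^1\Pi^m)$, so the condition compares memberships and ignores the source's degrees. It holds with $h=0$ when the shared subspace corresponds to communities that also occur in the source.

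The second choice is a real extension. Suppose that the nodes come in pairs with equal target degrees and equal memberships in each network, and that a source doubles the degree parameter of one node in every pair. On each pair, vectors of $V_1$ are proportional to $(1,1)$ and vectors of $V_m$ to $(1,2)$. Every unit vector of $V_1$ is then at distance at least $1/\sqrt{10}$ from $V_m$, even if $\Pi^m=\Pi^1$.

\section{Algorithms}\label{sec:alg}

We do not estimate the shared subspace. Instead, we use the sources to find a few directions that capture a fixed fraction of the error of the current target estimate. A small, fresh part of the target network then suffices to correct the estimate along these directions.

\subsection{Aggregation of Subspaces}

For $\Sigma\succeq0$ and an integer $k$, the Ky Fan norm is the sum of the $k$ largest eigenvalues:
\begin{equation}\label{eq:kf}
\|\Sigma\|_{(k)}=\max\{\tr(\Gamma\Sigma):\ 0\preceq\Gamma\preceq I,\ \tr\Gamma\le k\}.
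\end{equation}
Given subspaces $\cR_2,\dots,\cR_M$ with orthonormal bases $R_m$, find positive definite matrices $W_m$ that maximize, up to an additive error $1/10$, the concave function
\begin{equation}\label{eq:agg}
\Phi(W)=\sum_m\log\det W_m-\|\Sigma(W)\|_{(k)},\qquad \Sigma(W)=\sum_mR_mW_mR_m^\top .
\end{equation}
Let $\Agg_k(\cR_2,\dots,\cR_M)$ be the span of the top $k$ eigenvectors of $\Sigma(W)$, or the whole space if its dimension is at most $k$. If the Ky Fan norm were replaced by the trace, the maximizer would be $W_m=I$, which is the projection averaging of \cite{HQT}.

\subsection{The Transfer Estimator}

The inputs are the networks, the ranks $K_m$, and integers $k$ and $T$. The estimator has a weighted and an unweighted version. Assign the nodes independently and uniformly to three blocks $B_1,B_2,B_3$. Run Steps 1 and 2 for $j=1$ and for $j=2$, with $A=B_j$ and $N=N_j=B_j^c$.

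\medskip\noindent\textbf{Step 1 (sketches).}
In the weighted version, let $\omega_i$ be one plus the number of target neighbors of $i$ in whichever of $A$ and $N$ contains $i$. In the unweighted version, let $\omega_i=1$. Put $\Omega=\diag(\omega_A)^{-1/2}$, and let $\widehat U_m$ contain the $K_m$ orthonormal eigenvectors of $\Omega(X_m)_{AA}\Omega$ with largest absolute eigenvalues. In the weighted version, obtain $G_m$ by scaling each nonzero row of $\widehat U_m$ to unit length. In the unweighted version, let $G_m=\widehat U_m$.

Assign the nodes of $A$ independently to $A_0,\dots,A_T$, with probabilities $q_t=\frac14(T-t+1)^{-2}$ for $t\ge1$ and $q_0=1-\sum_{t\ge1}q_t\ge\frac12$. Form
\[
Y_m=(X_m)_{NA}G_m\quad(m\ge2),\qquad Z_t=(X_1)_{NA_t}(G_1)_{A_t}\quad(0\le t\le T).
\]

\noindent\textbf{Step 2 (corrections).}
Start from $\widehat V_0=\col(Z_0)$. For $t=1,\dots,T$, set $\mathcal F=\widehat V_0+\widehat V_{t-1}$ and compute
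\begin{align*}
\cR_m&=\mathcal F+\col(Y_m)+\operatorname{span}\{f\circ y/\omega_N:\ f\in\mathcal F,\ y\in\col(Y_m)\},\\
\cU_t&=\Agg_k(\cR_2,\dots,\cR_M),\qquad Q_t=\cP_{\widehat V_{t-1}+\cU_t},\qquad \widehat V_t=\col(Q_tZ_t).
\end{align*}
Let $\widehat V^{(j)}\subseteq\mathbb R^{N_j}$ be $\widehat V_T$, enlarged to dimension $K_1$ if necessary.

\medskip\noindent\textbf{Step 3 (merging).}
Return the matrix $\widehat\Xi$ of the $K_1$ bottom eigenvectors of the quadratic form $x\mapsto\sum_{j=1}^2\|(I-\cP_{\widehat V^{(j)}})x_{N_j}\|^2$. If a block is too small for these steps to be defined, return any orthonormal matrix.

\medskip
For bounded ranks, \eqref{eq:agg} is a concave problem in $O(M)$ variables that is solved only to constant accuracy. Appendix \ref{app:agg} shows that its maximizer satisfies $I\preceq W_m\preceq CMI$. The estimator can therefore be computed in polynomial time.

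\section{Statistical Theory}\label{sec:theory}

\subsection{Basic Assumptions}\label{sec:ass}

Fix $\kappa\ge2$. Below, $c_0$ is a sufficiently small constant and $C_0$ is a sufficiently large one, both depending only on $\kappa$.

\begin{assumption}\label{a:reg}
The networks are independent, $K_m\le\kappa$ for all $m$, and $|\cI|\ge(M-1)/\kappa$. For $m\in\{1\}\cup\cI$, the matrix $P^m$ is invertible with unit diagonal and entries in $[0,\kappa]$, $\theta^m_{\max}\le\kappa$, and
$\sum_i(\theta_i^m)^2\pi_i^m(\pi_i^m)^\top\succeq\kappa^{-1}\|\theta^m\|^2I$.
The other networks have arbitrary distributions.
\end{assumption}

\begin{assumption}\label{a:gap}
Condition \eqref{eq:sim} holds, and
\[
\sigma_{\min}\big((\Xi^p)^\top H_1\Xi^p\big)\ge d_p>0,\qquad \|(\Xi^s)^\top H_1\Xi^p\|\le\kappa d_p .
\]
\end{assumption}

\begin{assumption}\label{a:deg}
For $m\in\{1\}\cup\cI$:
\begin{enumerate}
\item[(i)] $\kappa^{-1}\le\nu_i^m/\nu_i\le\kappa$ for all $i$, and $\sum_i\nu_i^m\pi_i^m(\pi_i^m)^\top\succeq\kappa^{-1}I$;
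\item[(ii)] $\Delta_m\ge C_0\|\theta^m\|^2\{\log d/(\theta^m_{\min}\|\theta^m\|_1)\}^{1/2}$.
\end{enumerate}
In addition:
\begin{enumerate}
\item[(iii)] there is a vector $y_0$ with $\|y_0\|\le\kappa\|\nu\|/d_p$ and $\|\nu-H_1y_0\|\le c_0\|\nu\|$.
\end{enumerate}
\end{assumption}

The unit diagonal is the usual DCMM normalization. The bounds on $P^m$ and $\theta^m_{\max}$ and the balance condition in Assumption \ref{a:reg} are those that \cite{HQT} places on the target for its corollaries. The last inequality of Assumption \ref{a:gap} controls a cross term that also appears in \cite{Li}. This term is zero when the shared subspace is spanned by eigenvectors of $H_1$, which is the case used in \cite{HQT} to explain the gain from transfer.

Assumption \ref{a:deg}(i) lets a source have a different overall density and change the relative activity of every node by a bounded factor. It does not bound $\theta_{\max}/\theta_{\min}$. Part (ii) is a signal condition at the least active node.

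Part (iii) says that the degree profile lies mostly in well-estimated directions of $H_1$. It holds automatically if $\sigma_2(H_1)=o(\sigma_1(H_1))$, which is part of Assumption 4 of \cite{HQT}. Indeed, balance then gives $\sigma_2(P^1)=o(1)$. By the Perron--Frobenius theorem, $P^1=vv^\top+o(1)$ with $v\ge0$, and the unit diagonal forces $v=\mathbf 1+o(1)$. Thus $\|H_1-\theta\theta^\top\|=o(\|\theta\|^2)$, and $y_0=\nu/\|\theta\|^2$ works because $d_p\le\|H_1\|\le\kappa\|\theta\|^2$.

\subsection{Convergence Rates}

In the next two theorems, $k$ is any fixed integer with $k\ge k_0$, and $T$ is any integer with
\begin{equation}\label{eq:T}
C_1\log\|\theta\|\le T\le\|\theta\|^{1/4}.
\end{equation}
Here $k_0$ and $C_1$ depend only on $\kappa$, and the assumptions make the range \eqref{eq:T} nonempty. The constants in the risk bounds depend on $\kappa$ and $k$.

\begin{theorem}[Main result]\label{thm:main}
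Under Assumptions \ref{a:reg} to \ref{a:deg}, let $\eps=\max_{m\in\cI}\|\theta^m\|/\Delta_m$. The weighted estimator satisfies
\begin{equation}\label{eq:main}
\Big(\E\|\widehat\Xi\widehat\Xi^\top-\Xi_1\Xi_1^\top\|_F^2\Big)^{1/2}\lesssim
\min\Big\{\frac{\|\theta\|}{\Delta_1},\ \frac{\|\theta\|}{d_p}+\frac{\eps}{\sqrt{|\cI|}}+h\Big\}.
\end{equation}
\end{theorem}

We always have $\|\theta\|\le r(\theta)$, and the difference can decide consistency. Take $\theta_i=i^{-1/3}/2$. Then $r(\theta)\asymp\|\theta\|^2\asymp d^{1/3}$, so the first term of \eqref{eq:old} stays bounded away from zero for every possible $d_p$. If $\theta_i^m\asymp\theta_i$, $\Delta_m\asymp d^{1/5}$, $d_p\asymp d^{3/10}$, $|\cI|\ge d^{1/5}$ and $h=0$, then \eqref{eq:main} gives the rate $d^{-2/15}$. The rate from the target alone is $d^{-1/30}$.

The first entry of the minimum shows that transfer never worsens the rate. The theorem also strengthens the non-oracle result of \cite{HQT}. That result assumes that non-informative sources are separated from the shared subspace, and concludes that the oracle solution is a local maximizer of a nonconvex criterion. Theorem \ref{thm:main} bounds the risk of the computed estimator and assumes no separation.

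The next result replaces Assumption \ref{a:deg} by the degree and noise conditions of \cite{HQT}.

\begin{theorem}\label{thm:plain}
Let Assumptions \ref{a:reg} and \ref{a:gap} hold with all $D_m=I$. For $m\in\{1\}\cup\cI$, suppose that $\theta^m_{\max}/\theta_{\max}$ and $\|\theta^m\|_1/\|\theta\|_1$ lie in $[1/\kappa,\kappa]$, that $\E\|X_m-H_m\|\le\kappa r(\theta)$, and that $\Delta_m\ge C_0r(\theta)$. The unweighted estimator satisfies
\[
\Big(\E\|\widehat\Xi\widehat\Xi^\top-\Xi_1\Xi_1^\top\|_F^2\Big)^{1/2}\lesssim
\min\Big\{\frac{r(\theta)}{\Delta_1},\ \frac{r(\theta)}{d_p}+\frac{r(\theta)}{\sqrt{|\cI|}\,\min_{m\in\cI}\Delta_m}+h\Big\}.
\]
\end{theorem}

When $\Delta_m\gtrsim\Delta_1$ and $Lp\lesssim d$, this is at most a constant times the first three terms of \eqref{eq:old}. We read \eqref{eq:old} with these two provisos. The lower bound below shows that the risk must depend on the source gaps, and that the coefficient of $h$ cannot in general tend to zero.

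\subsection{Minimax Lower Bound}

Fix $\theta$ with $\theta_{\max}\le1/2$, and an integer $n$ with $(M-1)/\kappa\le n\le M-1$. Let $\mathcal M$ be the class of models that satisfy Assumptions \ref{a:reg} to \ref{a:deg} with given $d_p$ and $h$, and have $\theta^1=\theta$, $|\cI|=n$, $\Delta_1\ge\Delta$ and $\max_{m\in\cI}\|\theta^m\|/\Delta_m\le\eps$. Put
\[
\bar\eps=\frac1{C_0}\Big(\frac{\theta_{\min}\|\theta\|_1}{\|\theta\|^2\log d}\Big)^{1/2}.
\]
For the target, Assumption \ref{a:deg}(ii) reads $\|\theta\|/\Delta_1\le\bar\eps$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_2$ with the following property. If $\kappa\ge C_2$, $h\ge0$,
\begin{equation}\label{eq:range}
\|\theta\|/\bar\eps\le\Delta\le d_p\le\|\theta\|^2/C_2\qquad\text{and}\qquad C_2\theta_{\max}/\|\theta\|\le\eps\le\bar\eps,
\end{equation}
then
\[
\inf_{\widetilde\Xi}\ \sup_{\mathcal M}\ \E\|\widetilde\Xi\widetilde\Xi^\top-\Xi_1\Xi_1^\top\|_F\asymp
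\min\Big\{\frac{\|\theta\|}{\Delta},\ \frac{\|\theta\|}{d_p}+\frac{\eps}{\sqrt n}+h\Big\}.
\]
The lower bound holds even if $\cI$ and all degree parameters are known, every $D_m=I$, and the sources have no private part.
\end{theorem}

Up to constants, \eqref{eq:range} covers all values with $\Delta\le d_p$ that the assumptions allow. Hence unknown degree rescalings, private source communities and an unknown informative set together cost only a constant factor.

\section{Conclusions and Future Work}\label{sec:end}

We have found the minimax rate of eigenspace transfer in the DCMM model for each admissible degree vector, and shown that it is unchanged when the sources have their own degree parameters. The results are theoretical, and we have not assessed the constants numerically. Natural next questions concern a growing number of communities, unbounded ratios between degree profiles, and targets whose weakest direction cannot be detected from the target alone.

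\appendix

\section{Two Lemmas on Aggregation}\label{app:agg}

\begin{lemma}\label{lem:agg}
Let $\dim\cR_m\le p_0$ for all $m$, and let $\cU=\Agg_k(\cR_2,\dots,\cR_M)$. There is a matrix $\Gamma$ with $0\preceq\Gamma\preceq I$ and $\tr\Gamma\le k$ such that, for every choice of $\psi_m\in\cR_m$,
\[
\Big\|(I-\cP_\cU)\sum_m\psi_m\Big\|^2\le\frac{4p_0M}{k}\sum_m\psi_m^\top\Gamma\psi_m .
\]
\end{lemma}

\begin{proof}
Since $\|\Sigma(W)\|_{(k)}\ge\max_m\|W_m\|$, the function $\Phi$ tends to $-\infty$ at infinity and at the boundary of its domain. So it has a maximizer $W^*$. The subgradient optimality condition gives a matrix $\Gamma$ that attains \eqref{eq:kf} at $\Sigma(W^*)$ and satisfies $(W_m^*)^{-1}=R_m^\top\Gamma R_m$ for all $m$. Hence
\[
\|\Sigma(W^*)\|_{(k)}=\sum_m\tr(R_m^\top\Gamma R_mW_m^*)=\sum_m\dim\cR_m\le p_0M,
\]
and $I\preceq W_m^*\preceq p_0MI$.

Let $W$ be the computed solution. The inequality $\|\Sigma(W)\|_{(k)}\ge\tr(\Gamma\Sigma(W))$ gives
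\[
\tfrac1{10}\ge\Phi(W^*)-\Phi(W)\ge\sum_\lambda(\lambda-1-\log\lambda),
\]
where $\lambda$ runs over the eigenvalues of all the matrices $(W_m^*)^{-1}W_m$. Each term is nonnegative, so each $\lambda$ lies in $[1/2,2]$. Thus $W_m^*/2\preceq W_m\preceq2W_m^*$.

For a unit vector $x\perp\cU$, we have $x^\top\Sigma(W)x\le\|\Sigma(W)\|_{(k)}/k\le2p_0M/k$. Write $\psi_m=R_m\alpha_m$. By Cauchy--Schwarz,
\[
\Big(\sum_mx^\top\psi_m\Big)^2\le x^\top\Sigma(W)x\cdot\sum_m\alpha_m^\top W_m^{-1}\alpha_m\le\frac{2p_0M}{k}\cdot2\sum_m\psi_m^\top\Gamma\psi_m.\qedhere
\]
\end{proof}

The next lemma combines two arguments that are standard in robust mean estimation, namely symmetrization and Gaussian rounding; see \cite{LM,DL}.

\begin{lemma}\label{lem:noise}
Let $z_1,\dots,z_n$ be independent centered random vectors with $\E z_mz_m^\top\preceq\sigma^2I$ and $\E\|z_m\|^2\le\bar\sigma^2$. Put $\zeta=\sup_{\|x\|=1}n^{-1}\sum_m|x^\top z_m|$. Then $\E\zeta^2\lesssim\sigma^2+\bar\sigma^2/n$. Moreover, for every realization and every $\Gamma\succeq0$ with $\tr\Gamma\le k$, at most $n/4$ indices have $z_m^\top\Gamma z_m>36k\zeta^2$.
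\end{lemma}

\begin{proof}
Let $\xi_m$ be independent random signs. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT} give
\[
\E\sup_{\|x\|=1}\Big|\sum_m\big(|x^\top z_m|-\E|x^\top z_m|\big)\Big|^2\le16\,\E\Big\|\sum_m\xi_mz_m\Big\|^2\le16n\bar\sigma^2 .
\]
Since $\E|x^\top z_m|\le\sigma$, the first claim follows. For the second, let $\chi$ be a standard Gaussian vector. Then
\[
\sum_m\|\Gamma^{1/2}z_m\|=\sqrt{\pi/2}\ \E_\chi\sum_m|(\Gamma^{1/2}\chi)^\top z_m|\le\sqrt{\pi/2}\,n\zeta\,\E\|\Gamma^{1/2}\chi\|\le\tfrac32n\zeta\sqrt k .
\]
So at most $n/4$ of the summands exceed $6\zeta\sqrt k$.
\end{proof}

\section{Properties of the Sketches}\label{app:sketch}

We prove Theorems \ref{thm:main} and \ref{thm:plain} together, and refer to them as the weighted and unweighted cases. Put $\varrho_m=\|\theta^m\|$ in the weighted case and $\varrho_m=r(\theta)$ in the unweighted case. In both, put $\eps=\max_{m\in\cI}\varrho_m/\Delta_m$.

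Let $m\in\{1\}\cup\cI$. By Assumption \ref{a:reg}, the singular values of $\Theta^m\Pi^m$ lie between $\|\theta^m\|/\sqrt\kappa$ and $\|\theta^m\|$, and $(H_m)_{ij}\le\kappa\theta_i^m\theta_j^m$. Hence $V_m=\col(\Theta^m\Pi^m)$ contains $\nu^m$, and
\begin{equation}\label{eq:f1}
\|H_m\|\le\kappa\|\theta^m\|^2,\qquad \sigma_{\min}(P^m)\ge\frac{\Delta_m}{\|\theta^m\|^2},\qquad \|(\Xi_m)_i\|\le\frac{\sqrt\kappa\,\nu_i^m}{\|\nu^m\|}.
\end{equation}
Every positive vector satisfies $\theta_{\min}\|\theta\|_1\le\|\theta\|^2\le\theta_{\max}\|\theta\|_1$. In both cases it follows that $\varrho_m/\Delta_m\le1/C_0$ and $\varrho_1\ge\|\theta\|$. Together with $\Delta_1,d_p\le\kappa\|\theta\|^2$, this gives
\begin{equation}\label{eq:f2}
\|\theta\|\ge\frac{C_0}\kappa,\qquad \frac1{\|\theta\|}\lesssim\min\Big\{\frac{\varrho_1}{\Delta_1},\frac{\varrho_1}{d_p}\Big\},\qquad \frac1d\le\nu^m_{\max}\lesssim\nu_{\max}\le\frac{\kappa^2}{\|\theta\|^2}.
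\end{equation}
In particular, an event of probability $O(\|\theta\|^{-2})$ contributes a negligible amount to the squared risk. We call an event \emph{likely} if its complement has probability at most $C\|\theta\|^{-2}$.

Fix one of the two runs. In the weighted case, divide $\omega$ by $\|\theta\|_1^2$, which does not change the estimator. Let $\cG$ be the $\sigma$-field generated by the node partitions, the non-informative networks, and all edges inside $A$ or inside $N$. The weights and the matrices $G_m$ are $\cG$-measurable. Given $\cG$, the sketches $Z_0,\dots,Z_T$ and $Y_m$, $m\in\cI$, are independent and have independent rows.

\begin{lemma}\label{lem:sketch}
There are likely events $\cE_1\in\cG$ and $\cE_m\in\cG$, $m\in\cI$, with $\cE_m\subseteq\cE_1$, such that the following hold.
\begin{enumerate}
\item[(a)] On $\cE_1$, we have $\|x_{B_l}\|\ge\|x\|/2$ for all $x\in V_1$ and $l=1,2,3$. In the weighted case, also $\omega_i\asymp\nu_i$ for all $i$.
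\item[(b)] On $\cE_m$, $m\in\cI$, there is a $\cG$-measurable linear map $\phi$ on $V_m$ such that $\hat x=Y_m\phi(x)$ satisfies
\[
\E(\hat x\mid\cG)=x_N,\qquad \operatorname{Var}(\hat x_i\mid\cG)\lesssim\nu_i^m\varrho_m^2\|H_m^+x\|^2 .
\]
On $\cE_1$, the same holds for $m=1$ and maps $\cL_tx=Z_t\phi_t(x)$, $0\le t\le T$, with the variance bound multiplied by $q_t^{-2}$.
\item[(c)] In the weighted case, for each $m\in\cI$ it is likely that $\cE_m$ holds and
\begin{equation}\label{eq:entry}
|\hat x_i-x_i|\le\frac{\nu_i^m\|x\|}{2\|\nu^m\|}\qquad\text{for all }x\in V_m,\ i\in N .
\end{equation}
\end{enumerate}
\end{lemma}

We use the following standard results.
\begin{itemize}
\item \emph{Hoeffding's inequality, applied entrywise.} If fixed matrices $J_i$ of bounded size are kept independently with probability $q$, then $\|\sum_{\rm kept}J_i-q\sum_iJ_i\|>u$ has probability at most $C\exp(-cu^2/\sum_i\|J_i\|^2)$.
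\item \emph{Bernstein's inequality} \cite{Tr}. Consider a sum of independent centered symmetric matrices of size at most $d$, each of norm at most $b$, whose expected squares add up to a matrix of norm at most $v$. The sum has norm $O(\sqrt{v\log d}+b\log d)$ with probability at least $1-d^{-3}$.
\item \emph{Convex concentration} \cite[Theorem 6.10]{BLM}. A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $u$ with probability at most $e^{-u^2/2}$.
\item \emph{The Davis--Kahan theorem} \cite{DK}. Let a symmetric matrix have rank $K$ and smallest nonzero singular value $\sigma$, and add a symmetric perturbation of norm $e\le\sigma/4$. The $K$ eigenvectors $\widehat U$ with largest absolute eigenvalues satisfy $\|\widehat U-U\|_F\le C\sqrt K e/\sigma$ for some orthonormal basis $U$ of the original column space.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:sketch}]
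The event $\cE_1$ is the intersection of the events for $m=1$ in the first four steps below. The event $\cE_m$ adds those for source $m$.

\emph{Blocks and weights.} By \eqref{eq:f1}, $\max_i\|(\Xi_1)_i\|^2\lesssim\|\theta\|^{-2}$. For $m\in\cI$ we have $\max_i\|(\Xi_m)_i\|^2\lesssim\|\theta\|^{-1}$. This follows from $\nu_i^m\asymp\nu_i$ in the weighted case, and from $\kappa\|\theta^m\|^2\ge\Delta_m\ge\|\theta\|$ in the unweighted case. By Hoeffding's inequality, it is likely that
\[
(\Xi_m)_{B_l}^\top(\Xi_m)_{B_l}\succeq I/4,\qquad l=1,2,3 .
\]
In the weighted case, since $\|\nu^m\|^2\le\nu^m_{\max}$, it is also likely that
\begin{equation}\label{eq:bal}
\sum_{i\in B_l}\nu_i^m\pi_i^m(\pi_i^m)^\top\succeq I/(4\kappa),\qquad l=1,2,3 .
\end{equation}
The matrix $P^1$ is nonnegative with unit diagonal. So \eqref{eq:bal} puts the expected number of target neighbors of $i$ on its own side between $\theta_i\|\theta\|_1/(4\kappa)$ and $\kappa\theta_i\|\theta\|_1$. Assumption \ref{a:deg}(ii) and \eqref{eq:f1} give
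\begin{equation}\label{eq:mindeg}
n_m:=\theta^m_{\min}\|\theta^m\|_1\ge(C_0/\kappa)^2\log d .
\end{equation}
Bernstein's inequality and a union bound make it likely that $\omega_i\asymp\nu_i$ for all $i$. This proves (a).

Let $\gamma_m=\sigma_{\min}((\Xi_m)_A^\top G_m)$. We next show that it is likely that
\begin{equation}\label{eq:gamma}
\gamma_m\gtrsim1\quad\text{(unweighted case)},\qquad \gamma_m\gtrsim1/\|\nu^m\|\quad\text{(weighted case)}.
\end{equation}

\emph{The unweighted case.} The norm $\|X_m-H_m\|$ is a convex $\sqrt2$-Lipschitz function of the independent entries. It is therefore at most $(\kappa+1)r(\theta)$, except with probability $e^{-r(\theta)^2/4}$. The smallest nonzero singular value of $(H_m)_{AA}$ is at least $\Delta_m/4$. By the Davis--Kahan theorem, $G_m$ is within $C/C_0$ of an orthonormal basis of $\col((\Xi_m)_A)$. Hence $\gamma_m\ge1/4$.

\emph{The weighted case.} Let $F=(\diag(\nu^m)\Pi^m)_A$, and write $\Omega F=US$ with $U$ orthonormal and $S$ square. By \eqref{eq:bal} and $\omega_i\asymp\nu_i^m$, all singular values of $S$ are of order one. Since $\|\pi_i^m\|\asymp1$, the rows of $U$ satisfy $\|U_i\|\asymp\sqrt{\nu_i}$. The matrix
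\[
\Omega(H_m)_{AA}\Omega=\|\theta^m\|_1^2\,USP^mS^\top U^\top
\]
has smallest nonzero singular value $\gtrsim\|\theta^m\|_1^2\Delta_m/\|\theta^m\|^2$.

Apply Bernstein's inequality to $\diag(\nu^m)^{-1/2}(X_m-H_m)\diag(\nu^m)^{-1/2}$, with $b=1/\nu^m_{\min}$ and $v=\kappa d\|\theta^m\|_1^2$. Since $d\le1/\nu^m_{\min}=\|\theta^m\|_1^2/n_m$, it is likely that
\[
\|\Omega(X_m-H_m)_{AA}\Omega\|\lesssim\|\theta^m\|_1^2\sqrt{\frac{\log d}{n_m}}\le\frac{\|\theta^m\|_1^2\Delta_m}{C_0\|\theta^m\|^2}.
\]
We can thus choose $U$ so that $\|\widehat U_m-U\|_F\lesssim1/C_0$.

Now $F^\top G_m=S^\top\sum_{i\in A}\sqrt{\omega_i}\,U_i(G_m)_i^\top$. If $(G_m)_i$ is replaced by $U_i/\|U_i\|$, the sum becomes a matrix $\succeq c\sum_iU_iU_i^\top=cI$. These two vectors differ by at most $2\|(\widehat U_m)_i-U_i\|/\|U_i\|$. So the replacement changes the sum by at most
\[
2\sum_{i\in A}\sqrt{\omega_i}\,\|(\widehat U_m)_i-U_i\|\lesssim1/C_0 .
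\]
Hence $\sigma_{\min}(F^\top G_m)\gtrsim1$. Finally, $\Xi_m=\diag(\nu^m)\Pi^mS'$ with $\sigma_{\min}(S')\ge1/\|\nu^m\|$. This proves \eqref{eq:gamma}.

\emph{Subsampling the target.} We have $\sum_{i\in A}\|(\Xi_1)_i\|^2\|(G_1)_i\|^2\lesssim\gamma_1^2/\|\theta\|^2$. Indeed, the sum is $O(\|\theta\|^{-2})$ in the unweighted case. In the weighted case it is at most $K_1$, while $\gamma_1^2\gtrsim1/\nu_{\max}\gtrsim\|\theta\|^2$. Given $A$, the sets $A_t$ are independent of $G_1$, and $q_t\ge\|\theta\|^{-1/2}/4$ by \eqref{eq:T}. By Hoeffding's inequality,
\begin{equation}\label{eq:sub}
\sigma_{\min}\big((\Xi_1)_{A_t}^\top(G_1)_{A_t}\big)\ge q_t\gamma_1/2\qquad\text{for all }t,
\end{equation}
except with probability $C(T+1)e^{-c\|\theta\|}\lesssim\|\theta\|^{-2}$.

\emph{Proof of (b).} Let $\phi(x)=((\Xi_m)_A^\top G_m)^{-1}\Xi_m^\top H_m^+x$. Then $(H_m)_{NA}G_m\phi(x)=x_N$ and $\|\phi(x)\|\le\|H_m^+x\|/\gamma_m$. Moreover,
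\[
\operatorname{Var}(\hat x_i\mid\cG)\le\kappa\theta_i^m\sum_{j\in A}\theta_j^m\,(G_m\phi(x))_j^2 .
\]
The sum is at most $\theta^m_{\max}\|\phi(x)\|^2$ in the unweighted case, and at most $\|\theta^m\|_1\|\phi(x)\|^2$ in the weighted case. The variance bound follows from \eqref{eq:gamma}. For $\cL_t$, replace $A$ by $A_t$ and use \eqref{eq:sub}.

\emph{Proof of (c).} The entries of $G_m$ are bounded by one. Apply Bernstein's inequality conditionally on $\cG$, and use \eqref{eq:mindeg}. It is likely that row $i$ of $(X_m-H_m)_{NA}G_m$ has norm $\lesssim(\theta_i^m\|\theta^m\|_1\log d)^{1/2}$ for every $i\in N$. Since $\|\phi(x)\|\lesssim\|\nu^m\|\|x\|/\Delta_m$, we get
\[
|\hat x_i-x_i|\lesssim\frac{\nu_i^m\|x\|}{\|\nu^m\|}\cdot\frac{\|\theta^m\|^2}{\Delta_m}\Big(\frac{\log d}{\theta_i^m\|\theta^m\|_1}\Big)^{1/2}\le\frac{\nu_i^m\|x\|}{C_0\|\nu^m\|}.
\]
This implies \eqref{eq:entry} for large $C_0$.
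\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:plain}}

We continue with one run. Call $m\in\cI$ \emph{good} if $\cE_m$ holds and, in the weighted case, \eqref{eq:entry} holds. Let $\cE\subseteq\cE_1$ be the event that at least half of the informative sources are good. By Markov's inequality, $\cE$ is likely.

On $\cE_1$, choose $\cG$-measurable vectors $v^1,\dots,v^{K_1}\in V_1$ whose restrictions to $N$ are orthonormal. By Lemma \ref{lem:sketch}(a), $\|v^l\|\le2$. Define
\[
e_t^2=\sum_l\|(I-\cP_{\widehat V_t})v_N^l\|^2,\qquad \tau=\frac{\varrho_1}{d_p}+\frac\eps{\sqrt{|\cI|}}+h .
\]
Set $e_t^2=K_1$ off $\cE_1$. In Steps 1 and 2 we fix one $v=v^l$ and an iteration $t\ge1$, and write
\[
\bar v=\cP_{\widehat V_{t-1}}v_N,\qquad g=v_N-\bar v .
\]
When a population vector is combined with a sketch, we restrict it to $N$ without changing its name.

\medskip\noindent\textbf{Step 1: each good source supplies a noisy, reweighted copy of $g$.}
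Set
\[
u=H_1\Xi^p\{(\Xi^p)^\top H_1\Xi^p\}^{-1}(\Xi^p)^\top v,\qquad s=v-u .
\]
By Assumption \ref{a:gap}, $s\in\col(\Xi^s)$, $\|s\|\le2(1+\kappa)$ and $\|H_1^+u\|\le2/d_p$. Let $\hat u=\cL_0u\in\widehat V_0$.

If $D_m\ne I$, replace it by its scalar multiple $\diag(\nu/\nu^m)$, whose diagonal entries are of order one. By \eqref{eq:sim}, projecting $s$ onto $D_mV_m$ gives
\[
s=D_mx_m+\delta_m,\qquad x_m\in V_m,\quad\|x_m\|\lesssim1,\quad\|\delta_m\|\lesssim h .
\]
On $\cE_m$ we now construct a vector
\begin{equation}\label{eq:psi}
\psi_m=b_m\circ g+z_m+w_m\in\cR_m .
\end{equation}
If $D_m=I$, take $\psi_m=\hat x_m+\hat u-\bar v$. Then \eqref{eq:psi} holds with
\[
b_m=\mathbf 1,\qquad z_m=\hat x_m-x_m,\qquad w_m=\hat u-u-\delta_m .
\]
Otherwise we are in the weighted case. Put $a=H_1y_0$, $\hat a=\cL_0a$ and $\tilde\nu=\hat a+\cP_{\widehat V_{t-1}}(\nu-a)_N$. Then $\tilde\nu\in\mathcal F$, and Assumption \ref{a:deg}(iii) gives
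\begin{equation}\label{eq:nu}
\|\tilde\nu-\nu_N\|\le\|\hat a-a_N\|+c_0\|\nu\|e_{t-1}.
\end{equation}
Let $\hat\nu^m$ be the estimate of $\nu^m\in V_m$ from Lemma \ref{lem:sketch}(b), and take
\[
\psi_m=\{\tilde\nu\circ\hat x_m+\hat\nu^m\circ(\hat u-\bar v)\}/\omega .
\]
We have $\hat u-\bar v=g+(\hat u-u)-s$ and $\nu^m\circ s=\nu\circ x_m+\nu^m\circ\delta_m$. Substituting these identities gives \eqref{eq:psi} with
\begin{align*}
b_m&=\hat\nu^m/\omega,\\
z_m&=\{\nu\circ(\hat x_m-x_m)-s\circ(\hat\nu^m-\nu^m)\}/\omega,\\
w_m&=\{\hat\nu^m\circ(\hat u-u)-\nu^m\circ\delta_m+(\tilde\nu-\nu)\circ\hat x_m\}/\omega .
\end{align*}

Set $z_m=0$ off $\cE_m$. The vectors $z_m$ do not depend on $t$. Given $\cG$, they are independent and centered, with independent coordinates. In the weighted case, \eqref{eq:f1} gives $|s_i|/\omega_i\lesssim1/\|\nu\|$. Lemma \ref{lem:sketch}(b) therefore yields $\operatorname{Var}((z_m)_i\mid\cG)\lesssim\nu_i^m\eps^2$ for both forms of $D_m$. Define $\zeta$ from $(z_m)_{m\in\cI}$ as in Lemma \ref{lem:noise}. That lemma and \eqref{eq:f2} give
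\[
\E(\zeta^2\mid\cG)\lesssim\eps^2/\|\theta\|^2+\eps^2/|\cI|\lesssim\tau^2 .
\]
Let
\[
\eta_l=\zeta+h+\|\hat u-u_N\|+\|\hat a-a_N\|/\|\nu\|,
\]
where the last term is omitted in the unweighted case. This variable does not depend on $t$. Since $\|H_1^+a\|\le\kappa\|\nu\|/d_p$, Lemma \ref{lem:sketch}(b) gives
\begin{equation}\label{eq:eta}
\E(\eta_l^2\mid\cG)\lesssim\tau^2\quad\text{on }\cE_1 .
\end{equation}
For a good source in the weighted case, \eqref{eq:entry} and \eqref{eq:f1} give $\hat\nu_i^m\asymp\nu_i$ and $|(\hat x_m)_i|\lesssim\nu_i/\|\nu\|$. With \eqref{eq:nu}, it follows that every good source, in either case, satisfies
\begin{equation}\label{eq:bw}
c\le(b_m)_i\le C\quad(i\in N),\qquad \|w_m\|\lesssim\beta:=\eta_l+c_0e_{t-1}.
\end{equation}

\medskip\noindent\textbf{Step 2: the subspace $\cU_t$ captures a fixed fraction of $g$.}
Work on $\cE$. Apply Lemma \ref{lem:agg} with $p_0=3\kappa+2\kappa^2$, and let $\Gamma$ be the resulting matrix. By Lemma \ref{lem:noise}, there is a set $J$ of at least $|\cI|/4$ good sources with $z_m^\top\Gamma z_m\le36k\zeta^2$. For these sources,
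\[
\psi_m^\top\Gamma\psi_m\lesssim\|g\|^2+k\beta^2 .
\]
Let $\bar\psi=|J|^{-1}\sum_{m\in J}\psi_m$. By the definition of $\zeta$, the average of the $z_m$ over $J$ has norm at most $4\zeta$, however $J$ depends on the data. Use \eqref{eq:bw}, and use Lemma \ref{lem:agg} with the zero vector for each $m\notin J$. Since $M\lesssim|J|$, we obtain
\begin{gather*}
g^\top\bar\psi\ge c\|g\|^2-C\beta\|g\|,\qquad \|\bar\psi\|\le C(\|g\|+\beta),\\
\|(I-\cP_{\cU_t})\bar\psi\|\le C(k^{-1/2}\|g\|+\beta).
\end{gather*}
These constants do not depend on $k$ or $c_0$. Take $k_0\ge(2C/c)^2$. If $\|g\|>8C\beta/c$, then
\[
\|\cP_{\cU_t}g\|\,\|\bar\psi\|\ge g^\top\cP_{\cU_t}\bar\psi\ge(c-Ck^{-1/2})\|g\|^2-2C\beta\|g\|\ge\tfrac c4\|g\|^2 .
\]
In this case $\|\cP_{\cU_t}g\|^2\ge2c_1\|g\|^2$, for a constant $c_1\in(0,1/2)$ that depends only on $\kappa$. Otherwise $\|g\|\lesssim\beta$. Since $(I-Q_t)v_N=(I-Q_t)g$, in both cases
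\[
\|(I-Q_t)v_N\|^2\le\|g\|^2-\|\cP_{\cU_t}g\|^2\le(1-2c_1)\|g\|^2+C\beta^2 .
\]
Sum over $l$, and choose $c_0$ small enough to absorb the terms $Cc_0^2e_{t-1}^2$. This gives
\begin{equation}\label{eq:contr}
\sum_l\|(I-Q_t)v_N^l\|^2\le(1-c_1)e_{t-1}^2+C\sum_l\eta_l^2\qquad\text{on }\cE .
\end{equation}

\medskip\noindent\textbf{Step 3: the target corrections.}
On $\cE_1$, the space $\widehat V_t$ contains $Q_t\cL_tv^l$. By orthogonality,
\begin{equation}\label{eq:upd}
e_t^2\le\sum_l\|(I-Q_t)v_N^l\|^2+\mu_t,\qquad \mu_t=\sum_l\|Q_t(\cL_tv^l-v_N^l)\|^2 .
\end{equation}
From here on, constants may depend on $k$. Given $\cG$, the projection $Q_t$ is independent of $Z_t$, and its rank is at most $k+\kappa$. By Lemma \ref{lem:sketch}(b) and \eqref{eq:f2},
\begin{equation}\label{eq:mu}
\E(\mu_t\mid\cG)\lesssim(T-t+1)^4\,\frac{\varrho_1^2}{\Delta_1^2\|\theta\|^2}\qquad\text{on }\cE_1.
\end{equation}
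Iterating \eqref{eq:contr} and \eqref{eq:upd} gives, on $\cE$,
\[
e_T^2\le\kappa(1-c_1)^T+C\sum_l\eta_l^2+\sum_{t=1}^T(1-c_1)^{T-t}\mu_t .
\]
Take $C_1=2/c_1$, so that $(1-c_1)^T\le\|\theta\|^{-2}$. By \eqref{eq:f2}, the range \eqref{eq:T} is nonempty for large $C_0$. The series $\sum_j(1-c_1)^j(j+1)^4$ converges, and $\cE$ is likely. Hence \eqref{eq:eta} and \eqref{eq:mu} give
\[
\E e_T^2\lesssim\tau^2+\|\theta\|^{-2}\lesssim\tau^2 .
\]

The range of $Q_t$ contains $\widehat V_{t-1}$, so \eqref{eq:upd} also gives $e_t^2\le e_{t-1}^2+\mu_t$ on $\cE_1$, whatever the sources are. On that event, Lemma \ref{lem:sketch}(b) gives $\E(e_0^2\mid\cG)\lesssim\varrho_1^2/\Delta_1^2$. Since $T^5\le\|\theta\|^2$, summing \eqref{eq:mu} yields $\E e_T^2\lesssim\varrho_1^2/\Delta_1^2$. Altogether,
\begin{equation}\label{eq:run}
\E e_T^2\lesssim\min\{\varrho_1/\Delta_1,\tau\}^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: merging the two runs.}
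Work on the likely event that $\cE_1$ holds for both runs. Let $\widehat\Psi$ be the matrix of the quadratic form in Step 3 of the algorithm. Define $\Psi$ in the same way, with $\widehat V^{(j)}$ replaced by the restriction of $V_1$ to $N_j$. Then $\Psi\Xi_1=0$, and
\[
\|\widehat\Psi-\Psi\|_F\le\sqrt2\,(e_T^{(1)}+e_T^{(2)}),
\]
where the superscript indicates the run.

For any $x$ there are $y^1,y^2\in V_1$ with $\sum_j\|(x-y^j)_{N_j}\|^2=x^\top\Psi x$. Both $N_1$ and $N_2$ contain $B_3$, so
\[
\|y^1-y^2\|\le2\|(y^1-y^2)_{B_3}\|\lesssim(x^\top\Psi x)^{1/2}.
\]
Since $N_1\cup N_2$ contains all nodes, $\|x-y^1\|^2\lesssim x^\top\Psi x$. Thus $\Psi\succeq c(I-\Xi_1\Xi_1^\top)$.

Put $E=\widehat\Xi\widehat\Xi^\top-\Xi_1\Xi_1^\top$. The choice of $\widehat\Xi$ gives $\tr(\widehat\Psi E)\le0$. Therefore
\[
\tfrac c2\|E\|_F^2\le\tr(\Psi E)\le\tr\{(\Psi-\widehat\Psi)E\}\le\|\Psi-\widehat\Psi\|_F\|E\|_F .
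\]
So $\|E\|_F\lesssim e_T^{(1)}+e_T^{(2)}$, and \eqref{eq:run} proves both theorems. \qed

\section{Proof of Theorem \ref{thm:lower}}

The upper bound follows from Theorem \ref{thm:main} with $k=k_0$. For the lower bound we use Assouad's method. All constants in this appendix are absolute.

\medskip\noindent\textbf{Construction.}
By \eqref{eq:range}, $\|\theta\|\ge C_2$. Sort the nodes by $\theta_i$ and deal them in turn into four groups. The group sums of $\theta_i$, and those of $\theta_i^2$, differ by at most the largest term. Each group therefore carries at least a fifth of $\|\theta\|_1$ and a fifth of $\|\theta\|^2$.

Give node $i$ a point $(f_i,w_i)$. On the first three groups, use the points $(1,1)$, $(1,-1)$ and $(-1,1)$, respectively. On the fourth group, use points of $[1/2,3/4]^2$. These lie in the triangle spanned by the first three, and we let $\pi_i^1$ be their barycentric coordinates. Let $w'$ be another vector of the same form as $w$. Put $\theta'=\theta/(2\theta_{\max})$ and $F=(\theta,\ \theta\circ f,\ \theta\circ w)$. Define
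\[
H_1=\frac{F\diag(1,a,b)F^\top}{1+a+b},\qquad
H_m=\frac{\theta'\theta'^\top+b'(\theta'\circ w')(\theta'\circ w')^\top}{1+b'}\quad(m\in\cI),
\]
where
\[
a=\frac{C'd_p}{\|\theta\|^2},\qquad b=\frac{C'\Delta}{\|\theta\|^2},\qquad b'=\frac{C'}{\eps\|\theta'\|}.
\]
The remaining sources are empty graphs. We choose $C'$ large, and then $C_2$ large enough that $a,b,b'\le1/4$.

These are DCMM models with $K_1=3$ and $K_m=2$, and the source memberships are $(1\pm w_i')/2$. The connectivity matrices are invertible, with unit diagonal and entries in $[1/3,1]$. The three pure groups give both balance conditions. They also show that $F$, and its restriction to these groups, have all singular values of order $\|\theta\|$. The analogous statement holds for the sources. For large $C'$ it follows that $\Delta_1\ge\Delta$ and $\Delta_m\ge\|\theta'\|/\eps$. Since $\bar\eps$ is unchanged when $\theta$ is rescaled, \eqref{eq:range} gives Assumption \ref{a:deg}(ii).

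Take $\operatorname{span}(\theta,\theta\circ w)$ as the shared subspace, and let $\xi$ be the unit private vector. Then
\[
H_1\xi=\frac{a\,\xi^\top(\theta\circ f)}{1+a+b}\ \theta\circ f,\qquad |\xi^\top(\theta\circ f)|\ge\sigma_{\min}(F).
\]
Hence $\xi^\top H_1\xi\ge d_p$ and $\|H_1\xi\|\le C'd_p$. The vector $y=(1+a+b)F(F^\top F)^{-1}(1,0,0)^\top$ satisfies $H_1y=\theta$ and $\|y\|\lesssim1/\|\theta\|$, which gives Assumption \ref{a:deg}(iii). Finally, with $D_m=I$, the left side of \eqref{eq:sim} is at most $C\|\theta\circ(w-w')\|/\|\theta\|$. The model belongs to $\mathcal M$ whenever this quantity is at most $h$.

\medskip\noindent\textbf{Three hypercubes.}
Start from $f_i=w_i=w_i'=1/2$ on the fourth group. For a binary vector $\alpha$ indexed by this group, add $\alpha_i\delta_i$ to coordinate $i$ of the vectors listed below, where
\[
\delta_i=\delta\|\theta\|/(\theta_i\|\theta\|_1)^{1/2}.
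\]
With a small constant $c$, the three families are:
\begin{enumerate}
\item perturb $f$ only, with $\delta=c\|\theta\|/d_p$;
\item perturb $w$ and $w'$ together, with $\delta=c\min\{\|\theta\|/\Delta,\ \eps/\sqrt n\}$;
\item perturb $w$ only, with $\delta=c\min\{\|\theta\|/\Delta,\ h\}$.
\end{enumerate}
In each family $\delta\le c\bar\eps$, so $\delta_i\le1/4$. In the first two $w=w'$, and in the third $\|\theta\circ(w-w')\|\le\delta\|\theta\|$. All these models therefore belong to $\mathcal M$.

Changing $f_i$ by $\delta_i$ affects only row and column $i$ of $H_1$, and changes $(H_1)_{ij}$ by at most $2a\delta_i\theta_i\theta_j$. We have $\theta_i\theta_j/3\le(H_1)_{ij}\le1/4$. The Kullback--Leibler divergence between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/\{y(1-y)\}$. So the divergence between the two target laws is
\[
\lesssim a^2\delta_i^2\theta_i\|\theta\|_1\asymp(\delta d_p/\|\theta\|)^2 .
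\]
In the same way, changing $w_i$ costs $O((\delta\Delta/\|\theta\|)^2)$, and changing $w_i'$ in all $n$ sources costs $O(n\delta^2/\eps^2)$. For small $c$, Pinsker's inequality shows that neighboring models in each family have total variation distance at most $1/2$.

\medskip\noindent\textbf{Separation.}
Let $V_\alpha$ be the target eigenspace under $\alpha$, and put $D(\alpha,\alpha')=\sum_{i:\alpha_i\ne\alpha_i'}\nu_i\le1$. The perturbed columns of $F$ under $\alpha$ and $\alpha'$ differ by a vector $x$ that is supported on the fourth group, with $\|x\|^2=\delta^2\|\theta\|^2D(\alpha,\alpha')$.

Every $v\in V_{\alpha'}$ has a fixed fraction of its norm on the pure groups. Hence $\|x-v\|\gtrsim\|v\|$, and the triangle inequality gives $\|x-v\|\gtrsim\|x\|$. So the perturbed column under $\alpha$, whose norm is at most $\|\theta\|$, lies at distance $\gtrsim\|x\|$ from $V_{\alpha'}$. It follows that
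\[
\|\cP_{V_\alpha}-\cP_{V_{\alpha'}}\|_F\gtrsim\delta\sqrt{D(\alpha,\alpha')}\ge\delta D(\alpha,\alpha').
\]
Given an estimator, let $\hat\alpha$ index the nearest of these projections. The loss is then $\gtrsim\delta D(\hat\alpha,\alpha)$. Under the uniform prior on $\alpha$, the total variation bound shows that each coordinate of $\hat\alpha$ is wrong with probability at least $1/4$. Thus $\E D(\hat\alpha,\alpha)\ge1/20$, and the minimax risk is $\gtrsim\delta$ in each family. The largest of the three values of $\delta$ has the order stated in the theorem. \qed

\begin{thebibliography}{99}\small
\bibitem{Ag} J. Agterberg. Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483, 2026.
\bibitem{ALA} J. Agterberg, Z. Lubberts and J. Arroyo. Joint spectral clustering in multilayer degree-corrected stochastic blockmodels. arXiv:2212.05053, 2022.
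\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CSV} M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. \emph{STOC}, 2017.
\bibitem{CMY} Y. Cherapanamjeri, S. Mohanty and M. Yau. List decodable mean estimation in nearly linear time. \emph{FOCS}, 2020.
\bibitem{DK} C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1970.
\bibitem{DL} J. Depersin and G. Lecu\'e. Robust sub-Gaussian estimation of a mean vector in nearly linear time. \emph{Ann. Statist.} 50, 2022.
\bibitem{DKKLT} I. Diakonikolas, D. M. Kane, D. Kongsgaard, J. Li and K. Tian. List-decodable mean estimation in nearly-PCA time. arXiv:2011.09973, 2020.
\bibitem{FWWZ} J. Fan, D. Wang, K. Wang and Z. Zhu. Distributed estimation of principal eigenspaces. \emph{Ann. Statist.} 47, 2019.
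\bibitem{HQT} Y. He, K. Qin and H. Tang. Transfer learning for degree-corrected mixed membership network models. arXiv:2604.19152, 2026.
\bibitem{JKL} J. Jin, Z. T. Ke and S. Luo. Mixed membership estimation for social networks. \emph{J. Econometrics} 239, 2024.
\bibitem{KW} Z. T. Ke and J. Wang. Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087, 2022.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Li} Z. Li, K. Qin, Y. He, W. Zhou and X. Zhang. Knowledge transfer across multiple principal component analysis studies. arXiv:2403.07431, 2024.
\bibitem{LW} D. Liu and H. Weng. Robust multi-task learning for principal component analysis. arXiv:2609.20733, 2026.
\bibitem{LH} H. C. Longuet-Higgins. A computer algorithm for reconstructing a scene from two projections. \emph{Nature} 293, 1981.
\bibitem{LM} G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.} 47, 2019.
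\bibitem{MGMD} Z. Ma, C. Gao, R. Ma and R. Duan. Transfer learning for singular subspace estimation: minimax optimality and principal-angle penalization. arXiv:2612.12296, 2026.
\bibitem{PA} T. Park and J. Arroyo. Identifiability and spectral estimation of mixed memberships in heterogeneous multilayer networks. arXiv:2611.17545, 2026.
\bibitem{SYM} X. Song, Y. Yang and C. Ma. Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617, 2026.
\bibitem{Tr} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{YM} Y. Yang and C. Ma. Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336, 2025.
\bibitem{ZT} R. Zheng and M. Tang. Limit results for distributed estimation of invariant subspaces in multiple networks inference and PCA. arXiv:2206.04306, 2022.
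\end{thebibliography}

\end{document}
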